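# Learning to Control Typical Lossless Systems: A Threshold near $\sqrt n$ Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsiamis et al. (2022) showed that learning to control a robustly coupled linear system can be exponentially hard in its controllability index $\kappa$. We ask how far their bounds improve when the worst system is replaced by a typical one. We start from any energy-conserving system with complex states in staircase form, with $n$ real states and $p=n/\kappa$ real inputs, and mix the states of each level at random. This preserves the index and all coupling strengths. For couplings bounded away from zero and one, we prove that the sample complexity of stabilization and the coefficient of $\sqrt T$ in the LQR regret both become $\exp(\Theta(\kappa/p))$, up to polynomial factors. Hence a typical system is easy to learn exactly when $p=\Omega(\sqrt{n/\log n})$, whereas the worst case needs $p=\Omega(n/\log n)$. Below the threshold, every learner with a polynomial budget finds a stabilizing gain with probability tending to zero. This holds even though the noise is isotropic and the state matrix is orthogonal. The cause is Anderson localization of the modes.

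## 1 Introduction

Consider an unknown linear system

$$
S:\qquad x_{t+1}=Ax_t+Bu_t+w_t, \tag{1}
$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$ and noise $w_t$. We study two standard measures of how hard it is to learn a controller for (1).

**Sample Complexity of Stabilization.** The learner runs an experiment of length $N$ and returns a gain $\hat K$. It succeeds if $A+B\hat K$ has spectral radius less than one.

**Regret of Online LQR.** The learner controls the system for $T$ steps. Its quadratic cost is compared with that of the optimal controller.

Tsiamis et al. (2022) proved that both measures can be exponential in the controllability index $\kappa$, the number of steps that the input needs to reach every state. They also proved upper bounds of the form $\mathrm{poly}(n)\exp(O(\kappa))$ for robustly coupled systems. These are polynomial when $\kappa=O(\log n)$, which requires $\Omega(n/\log n)$ inputs.

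Their hard instances are particular chains of states, and the instances for stabilization have rank-one noise. One might therefore hope that much better guarantees hold once a small set of bad systems is excluded. *Are hard systems rare? How many inputs does a typical system need before learning becomes easy?*

We answer both questions for lossless systems. These neither damp nor amplify any signal, so every mode needs feedback and the open loop has no transient growth. Our contributions are as follows.

**Average-Case Stabilization Lower Bounds.** On a randomly mixed lossless system, every learner needs $\exp(\Omega(\kappa/p))/\mathrm{poly}(n)$ samples to succeed with any constant probability (Theorem 2). This remains true if the learner is told the state matrix up to an orthonormal change of coordinates.

**Regret Lower Bounds at Typical Systems.** With high probability over the system, the local minimax regret is at least $\exp(\Omega(\kappa/p))\sqrt T/\mathrm{poly}(n)$ (Theorem 4).

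**Upper Bounds and a Threshold.** Both exponents are tight up to constant factors (Theorems 3 and 5). So the exponent $\kappa$ improves to $\kappa/p=n/p^2$ for typical systems, and no further. The worst lossless system still needs $\exp(\Omega(\kappa))$ samples for every $p$ (Proposition 1).

### 1.1 Related Work

**Hardness of Learning to Control.** The closest work is Tsiamis et al. (2022), which followed the identification lower bounds of Tsiamis and Pappas (2021). Zeng et al. (2023) obtained an exponential stabilization lower bound with isotropic noise, using explosive systems. Both stabilization bounds rest on one chosen pair of systems. Such an argument does not show that hard systems are common, and it cannot exclude success with probability $1/2$. Chen and Hazan (2021) use a random instance, but it is explosive and fully actuated, and they bound the start-up cost. Instance-specific regret lower bounds are due to Simchowitz and Foster (2020) and Ziemann and Sandberg (2022). We use the latter.

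**Control of Networks.** Pasqualetti et al. (2014) relate control energy to the number of actuators. Shukla and Bamieh (2024) relate eigenvector localization to the fragility of network dynamics. Athmouni et al. (2026) study the energy needed to steer the far end of a quasiperiodic chain. In these works the model is known.

**Localization.** The scale $n\approx p^2$ is familiar from disordered wires (Dorokhov, 1982) and random band matrices (Fyodorov and Mirlin, 1991). For Hermitian band matrices, the transition was proved by Yau and Yin (2025) and Drogin (2025). Related unitary models appear in Simon (2005) and Marin and Schulz-Baldes (2013). We borrow three ideas from this area: fractional moments of a matrix product (Schenker, 2009), the product structure of waves in a multichannel wire (Grabsch and Texier, 2020), and the eigenvalue counting argument of Combes et al. (2009). We need two-sided bounds on the amplitude of the weakest modes at the actuators, and we prove these directly.

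### 1.2 Notation

We write $X'$ for the transpose, $X^*$ for the adjoint and $\rho(X)$ for the spectral radius. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The real matrix $\mathcal R(X)$ is obtained from a complex matrix $X$ by replacing each entry $a+ib$ with $\left[\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right]$. Integrals over the unit circle use the uniform probability measure.

## 2 Problem Statement

Throughout, $x_0=0$ and the $w_t\sim\mathcal N(0,I_n)$ are independent. A policy $\pi$ chooses $u_t$ from the data seen so far and from private randomness.

### 2.1 Difficulty of Stabilization

A learner consists of a policy and a map from the first $N\ge1$ transitions to a gain $\hat K\in\mathbb R^{p\times n}$.

**Assumption 1.** For some $\sigma_u\ge1$, the policy satisfies $\mathbb E_{S,\pi}\|u_t\|^2\le\sigma_u^2$ for all $t$ and all systems under consideration.

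When $S$ is random, the *success probability* is $\mathbb P(\rho(A+B\hat K)<1)$, taken over the system, the noise and the learner's randomness.

**Problem 1.** For a random robustly coupled system, when does a polynomial budget $N\sigma_u^2$ give constant success probability?

### 2.2 Difficulty of Online LQR

We use identity penalties. Let $P$ be the positive definite solution of the Riccati equation, and let $K_\star$ be the optimal gain:

$$
P=A'PA+I-K_\star'\Psi K_\star,\qquad K_\star=-\Psi^{-1}B'PA,\qquad \Psi=I+B'PB. \tag{2}
$$

The regret is $R_T(S)=\sum_{t<T}(\|x_t\|^2+\|u_t\|^2)+x_T'Px_T-T\operatorname{tr}P$. Fix $a\in(0,1/4)$. The *local regret coefficient* of $S$ is

$$
\mathsf r(S)=\inf_\pi\ \liminf_{T\to\infty}\ \sup_{\|[\tilde A-A\;\;\tilde B-B]\|\le T^{-a}}\ \frac{\mathbb E_{\tilde S,\pi}R_T(\tilde S)}{\sqrt T}.
$$

**Problem 2.** How large is $\mathsf r(S)$ for a typical robustly coupled system?

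## 3 Random Systems with Staircase Structure

Every controllable system can be put in block Hessenberg, or staircase, form by an orthonormal change of coordinates. The input drives the first level of states, and each level drives the next through a subdiagonal block. Tsiamis et al. (2022) call the system *$\mu$-robustly coupled* if the input block and the subdiagonal blocks have all singular values at least $\mu$.

We group real coordinates in pairs, as for oscillators described by complex amplitudes. Let $p=2q$, $\kappa\ge2$, $m=q\kappa$ and $n=2m$. Fix $0<\mu<1$ and $\mu\le\nu\le1$.

**Definition 1 (Lossless staircase).** A lossless staircase is a unitary matrix $F\in\mathbb C^{m\times m}$ whose $q\times q$ blocks satisfy two conditions: $F_{ij}=0$ for $i>j+1$, and every $F_{j+1,j}$ has its singular values in $[\mu,\nu]$.

**Definition 2 (Randomly mixed system).** Let $F^\circ$ be an arbitrary lossless staircase, and let $E$ consist of the first $p$ columns of $I_n$. Set

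$$
F=F^\circ\operatorname{diag}(D_1,\dots,D_\kappa),\qquad A=U\mathcal R(F)U',\qquad B=UEG, \tag{3}
$$

where the following are independent:

- $D_1,\dots,D_\kappa$ are Haar unitary $q\times q$ matrices, which mix the states of each level.
- $U$ is a Haar orthogonal $n\times n$ matrix, the unknown staircase basis.
- $G\in\mathbb R^{p\times p}$ is the actuator gain. The entries of $G-\frac{1+\mu}2I$ are independent and uniform on $[-h,h]$, where $h=\frac{1-\mu}{2p}$.

The singular values of $G$ lie in $[\mu,1]$. So every outcome is $\mu$-robustly coupled, has index $\kappa$, and satisfies $\rho(A)=\|A\|=1$ and $\|B\|\le1$. It therefore belongs to the class studied by Tsiamis et al. (2022).

When $\nu=\mu$, the lossless staircases form a single orbit of a compact group (Lemma A.1), so they carry a uniform distribution. Our results hold for every $F^\circ$. In particular, they hold for a uniformly random lossless staircase with coupling strength $\mu$.

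All our bounds involve one exponent. For a Haar unitary $q\times q$ matrix $D$, define

$$
X_\mu=\mu^2\big\|(I-\sqrt{1-\mu^2}\,D)^{-1}e_1\big\|^2,\qquad \gamma_q(\mu)=\mathbb E[X_\mu\log X_\mu].
$$

**Lemma 1 (Size of the exponent).** For all $q\ge1$ and $0<\mu\le1$,

$$
\frac{1-\mu^2}{4q}\le\gamma_q(\mu)\le\frac{4(1-\mu^2)}{\mu^2q}.
$$

Moreover, $\gamma_1(\mu)=2\log(1/\mu)$, and $q\gamma_q(\mu)\to(1-\mu^2)/\mu^2$ as $q\to\infty$.

From now on we fix $\epsilon\in(0,1)$ and write

$$
\gamma_-=(1-\epsilon)\gamma_q(\nu),\qquad \gamma_+=(1+\epsilon)\gamma_q(\mu).
$$

The letter $C$ denotes sufficiently large constants that depend only on $\mu$ and $\epsilon$. The confidence parameter $\delta\in(0,1)$ is arbitrary.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $\mathcal R(F)$, with eigenvalues $\lambda_l$. We call $d_l=\|E'v_l\|$ the *weight* of mode $l$. It measures how strongly the input acts on that mode. Put $d=\min_l d_l$ and $g=\min_{k\ne l}|\lambda_k-\lambda_l|$.

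**Theorem 1 (Weakest modes).** Let $1\le k\le m$. With probability at least $1-\delta$:

1. $g\ge\delta/(3n^2)$;
2. $d^2\ge(\delta/n)^Ce^{-\gamma_+\kappa}$;
3. at least $k$ conjugate pairs of modes satisfy $d_l^2\le C^k(n/\delta)^Ce^{-\gamma_-\kappa}$.

For $\nu=\mu$, this identifies $\gamma_q(\mu)$ as the exact exponential rate of $d^{-2}$. With two real inputs it gives $d=\mu^{\kappa(1+o(1))}$. This is the attenuation that Tsiamis et al. (2022) build by hand with a dissipative chain. Here it arises from interference alone.

To see where the factor $1/q$ comes from, send a wave of fixed frequency into the system. Its intensity at depth $j$ is a product of $j-1$ random factors with conditional mean one. Each factor averages over $q$ channels, so its variance is of order $1/q$. The product typically decays like $\exp(-\Theta(j/q))$. Yet conservation of energy forces its average over all frequencies to equal one. Deep levels must therefore receive their energy through very narrow resonances, and these are the modes of small weight. The proof is in Appendix B.

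## 4 Difficulty of Stabilization

**Theorem 2 (Stabilization is Hard on Average).** Draw $S$ as in Definition 2. Consider any learner that satisfies Assumption 1, even one that knows $F$. If

$$
N\sigma_u^2\le(\delta/n)^C\exp(\gamma_-\kappa/10),
$$

then its success probability is at most $\delta$.

The input acts on each weak mode with a phase that the data do not reveal. This alone does not prove the theorem. The eigenvalues are not real, so the sign test of Tsiamis et al. (2022) does not apply. A learner might also use a very large gain, or use the other modes as a compensator that tolerates most phases.

We exclude both strategies by moving the system slightly, in a way that preserves its distribution and that the learner cannot detect. After this move, a very large gain destabilizes with high probability. For any other gain, the displacement of each weak eigenvalue is dominated by a first-order term with a uniformly random phase. Each weak eigenvalue then leaves the unit disc with probability at least $1/3$, and the phases are independent. Appendix C gives the details.

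**Remark 1 (Scope).** As in Tsiamis et al. (2022), the learner must return a static gain. Dynamic feedback can stabilize larger sets of systems (Zeng et al., 2026), and Theorem 2 makes no claim about it. The regret lower bound of Section 5 applies to all policies.

### 4.1 Sample complexity upper bounds

**Theorem 3 (Typical Upper Bounds).** Draw $S$ as in Definition 2. There is a learner with $\sigma_u=1$, which does not know $F^\circ$, whose success probability is at least $1-\delta$ whenever

$$
N\ge(n/\delta)^C\exp(\gamma_+\kappa).
$$

The learner applies white noise, estimates $(A,B)$ by least squares, and returns a small negative multiple of $\hat B'\hat A$ (Appendix D). Since $\kappa/q=2n/p^2$, Lemma 1 and Theorems 2 and 3 answer Problem 1.

**Corollary 1 (Threshold).** Fix $0<\mu\le\nu<1$ and $\sigma_u=1$. Let $N_\star$ be the least $N$ at which some learner has success probability at least $1/2$. There are constants $c_1,c_2>0$, depending only on $\mu$ and $\nu$, such that for every $F^\circ$,

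$$
n^{-c_2}\exp(c_1n/p^2)\le N_\star\le n^{c_2}\exp(c_2n/p^2).
$$

In particular, $N_\star$ is polynomial in $n$ if and only if $p=\Omega(\sqrt{n/\log n})$.

Losslessness alone does not give the improvement from $\kappa$ to $\kappa/p$.

**Proposition 1 (Worst case).** Let $\nu=\mu$ and $\chi=(1+\sqrt{1-\mu^2})/\mu>1$. Suppose a learner satisfies Assumption 1 and succeeds with probability at least $2/3$ on every system of the form (3), for every $F^\circ$. Then $N\sigma_u^2\ge\chi^{2\kappa-2}/36$.

For example, take $p=\kappa=\sqrt n$. The worst system needs $\exp(\Omega(\sqrt n))$ samples, while a typical system with the same coupling strengths needs polynomially many.

## 5 Difficulty of Online LQR

**Theorem 4 (Typical Regret Lower Bounds).** Draw $S$ as in Definition 2. With probability at least $1-\delta$,

$$
\mathsf r(S)\ge(\delta/n)^C\exp(3\gamma_-\kappa/4).
$$

The regret examples of Tsiamis et al. (2022) are hard because the open loop amplifies signals exponentially. Here $\|A^t\|=1$ for all $t$. The difficulty comes from the exponentially long time that even the optimal controller takes to remove energy from a weak mode.

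### 5.1 Sketch of the Lower Bound Proof

Let $\Sigma$ solve $\Sigma=(A+BK_\star)\Sigma(A+BK_\star)'+I$. The bound of Ziemann and Sandberg (2022) reduces Theorem 4 to showing that $P(\Sigma-I)P$ is large while $K_\star$ is not. Both facts follow from a deterministic lemma, proved in Appendix E.

**Lemma 2 (Riccati solution of a lossless system).** Let $A$ be orthogonal with minimum eigenvalue gap $g>0$, and let $\|B\|\le1$ and $p<n$. Let $\beta>0$ be the minimum of $\|B'v\|$ over unit eigenvectors $v$ of $A$. Then

$$
\|K_\star\|^2\le n,\qquad \frac1\beta\le\|P\|\le\frac{45n}{g\beta},\qquad \operatorname{tr}\big(P(\Sigma-I)P\big)\ge\Big(\frac{g}{500n\beta}\Big)^3.
$$

For the systems (3) we have $\mu d\le\beta\le d$. Theorem 1 therefore bounds $\|P\|$ from both sides.

### 5.2 Regret Upper Bounds

We use Theorem 2 of Simchowitz and Foster (2020), for systems with $\|A\|,\|B\|\le1$. Their algorithm receives a stabilizing gain $K_0$, whose cost matrix we denote by $P(K_0)$. For $\delta'\in(0,1/T)$, its regret without terminal cost is, with probability at least $1-\delta'$, at most

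$$
\mathrm{poly}(n,\|P\|,\log1/\delta')\sqrt T+\mathrm{poly}(n,\|P\|,\|P(K_0)\|,\log1/\delta').
$$

By Lemma 2 and Theorem 1, $\|P\|\le(n/\delta)^Ce^{\gamma_+\kappa/2}$ with probability at least $1-\delta$. This proves the following result.

**Theorem 5 (Typical Regret Upper Bounds).** Draw $S$ as in Definition 2. With probability at least $1-\delta$ over $S$, the coefficient of $\sqrt T$ in the bound above is at most $\mathrm{poly}(n,1/\delta,\log1/\delta')\exp(O(\gamma_+\kappa))$.

As in Tsiamis et al. (2022), the lower bound is in expectation, while the upper bound holds with high probability and uses an initial stabilizing gain.

## 6 Conclusion

For randomly mixed lossless systems, the difficulty of learning to control is governed by the ratio of the controllability index to the number of inputs. With far fewer than $\sqrt{n/\log n}$ inputs, almost all these systems are hard, so excluding rare instances cannot give polynomial guarantees. Above that scale, almost all are easy.

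Two questions remain open. We found the exact rate of the weakest mode when $\nu=\mu$, but our stabilization exponents still differ by a factor of ten. Also, our moment calculation uses unitary mixing. We have not treated real orthogonal mixing, for which the factors in the product no longer have mean one.

## References

- N. Athmouni, N. Brahmia and A. Hachani. The cost rate of nonlinear remote stabilization on the Aubry–André lattice. arXiv:2606.28650, 2026.
- X. Chen and E. Hazan. Black-box control for linear dynamical systems. COLT, 2021.
- J.-M. Combes, F. Germinet and A. Klein. Generalized eigenvalue-counting estimates for the Anderson model. *J. Stat. Phys.*, 2009.
- P. Diaconis and S. Evans. Linear functionals of eigenvalues of random matrices. *Trans. AMS*, 2001.
- O. Dorokhov. Transmission coefficient and the localization length of an electron in N bound disordered chains. *JETP Lett.*, 1982.
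- R. Drogin. Localization of one-dimensional random band matrices. arXiv:2508.05802, 2025.
- Y. Fyodorov and A. Mirlin. Scaling properties of localization in random band matrices: a σ-model approach. *Phys. Rev. Lett.*, 1991.
- A. Grabsch and C. Texier. Wigner–Smith matrix, exponential functional of the matrix Brownian motion and matrix Dufresne identity. *J. Phys. A*, 2020.
- L. Marin and H. Schulz-Baldes. Scattering zippers and their spectral theory. *J. Spectr. Theory*, 2013.
- E. Meckes and M. Meckes. Spectral measures of powers of random matrices. *Electron. Commun. Probab.*, 2013.
- F. Pasqualetti, S. Zampieri and F. Bullo. Controllability metrics, limitations and algorithms for complex networks. *IEEE Trans. Control Netw. Syst.*, 2014.
- J. Schenker. Eigenvector localization for random band matrices with power law band width. *Comm. Math. Phys.*, 2009.
- P. Shukla and B. Bamieh. Localization phenomena in large-scale networked systems: robustness and fragility of dynamics. arXiv:2412.00252, 2024.
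- M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
- M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing. COLT, 2018.
- B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 2*. AMS, 2005.
- A. Tsiamis and G. Pappas. Linear systems can be hard to learn. CDC, 2021.
- A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. Pappas. Learning to control linear systems can be hard. COLT, 2022. arXiv:2205.14035.
- H.-T. Yau and J. Yin. Delocalization of one-dimensional random band matrices. arXiv:2501.01718, 2025.
- X. Zeng, Z. Liu, Z. Du, N. Ozay and M. Sznaier. On the hardness of learning to stabilize linear systems. CDC, 2023.
- X. Zeng, N. Ozay and M. Sznaier. Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692, 2026.
- I. Ziemann and H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

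## A Preliminaries on Lossless Staircases

Let $E_1$ consist of the first $q$ columns of $I_m$. Suppose $Ff=\lambda f$ and $\|f\|=1$. Then $v=f\otimes(1,-i)'/\sqrt2$ and $\bar v$ are eigenvectors of $\mathcal R(F)$, with eigenvalues $\lambda$ and $\bar\lambda$. Both have weight $d_f:=\|E_1^*f\|$. So it suffices to study the eigenvectors of $F$.

We use the standard factorization of a unitary Hessenberg matrix. Complete the two top blocks of the first block column of $F^\circ$ to a $2q\times2q$ unitary matrix $W_1$. Then $(W_1^*\oplus I)F^\circ=I_q\oplus F^{\circ(2)}$, where $F^{\circ(2)}$ is a lossless staircase with the remaining subdiagonal blocks of $F^\circ$. Repeat this step, and put $F^{(j)}=F^{\circ(j)}\operatorname{diag}(D_j,\dots,D_\kappa)$. Then $F^{(1)}=F$ and

$$
F^{(j)}=(W_j\oplus I)(D_j\oplus F^{(j+1)}),\qquad W_j=\begin{bmatrix}W_j^{11}&W_j^{12}\\ W_j^{21}&W_j^{22}\end{bmatrix},\qquad W_j^{21}=F^\circ_{j+1,j}. \tag{A.1}
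$$

The $W_j$ are deterministic. By unitarity, the singular values of $W_j^{22}$ lie in $[\sqrt{1-\nu^2},\sqrt{1-\mu^2}]$.

Let $r=\sqrt{1-\mu^2}$. Define $H=H_1\cdots H_{\kappa-1}\in\mathbb R^{\kappa\times\kappa}$, where $H_j$ acts as $\left[\begin{smallmatrix}-r&\mu\\ \mu&r\end{smallmatrix}\right]$ on coordinates $j,j+1$ and as the identity elsewhere.

**Lemma A.1.** If $\nu=\mu$, the lossless staircases are exactly the matrices $D^L(H\otimes I_q)D^R$ with $D^L,D^R$ block diagonal and unitary.

*Proof.* These matrices satisfy Definition 1. For the converse we use induction on the number of levels, the case of one level being trivial. The two top blocks of the first block column are $r$ and $\mu$ times unitary matrices. After a block diagonal multiplication on the left, we may thus take $W_1=\left[\begin{smallmatrix}-r&\mu\\ \mu&r\end{smallmatrix}\right]\otimes I_q$.

By induction $F^{\circ(2)}=D^L(\tilde H\otimes I_q)D^R$, where $\tilde H$ is $H$ with one level fewer. Let $V$ be the first block of $D^L$. Then

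$$
I_q\oplus F^{\circ(2)}=(V\oplus D^L)\big(I_q\oplus(\tilde H\otimes I_q)\big)(V^*\oplus D^R),
$$

and $V\oplus D^L$ commutes with $W_1\oplus I$. ∎

### A.1 Waves

Fix $|z|=1$. Call $x=(x_j,\dots,x_\kappa)$ a *wave* of $F^{(j)}$ if $F^{(j)}x$ and $zx$ agree outside their first block. We claim that each $x_j\in\mathbb C^q$ extends to exactly one wave, and that the first block of $F^{(j)}x$ equals $\Theta_jx_j$ for a unitary matrix $\Theta_j$.

For $j=\kappa$ this holds with $\Theta_\kappa=F^{\circ(\kappa)}D_\kappa$. Suppose it holds for $j+1$. By (A.1), $x$ is a wave exactly when $(x_{j+1},\dots,x_\kappa)$ is a wave and

$$
zx_{j+1}=W_j^{21}D_jx_j+W_j^{22}\Theta_{j+1}x_{j+1}.
$$

Since $\|W_j^{22}\|<1$, this means $x_{j+1}=T_jx_j$, where

$$
T_j=(zI-W_j^{22}\Theta_{j+1})^{-1}W_j^{21}D_j,\qquad \Theta_j=W_j^{11}D_j+W_j^{12}\Theta_{j+1}T_j. \tag{A.2}
$$

The matrix $\Theta_j$ is unitary because $\|F^{(j)}x\|=\|x\|$. This proves the claim. It also shows that $T_jD_j^*$ and $\Theta_jD_j^*$ depend only on $D_{j+1},\dots,D_\kappa$.

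Let $\Phi(z)\in\mathbb C^{m\times q}$ map $x_1$ to its wave. Its $l$-th block is $\Phi_l=T_{l-1}\cdots T_1$.

**Lemma A.2.** We have $\int\Phi\Phi^*=I_m$. If $g>0$ and $f$ is a unit eigenvector of $F$ with eigenvalue $\lambda$, then

$$
\|f^*\Phi(z)\|\le\min\Big\{\frac{2d_f}{|z-\lambda|},\ \frac6{g\,d_f}\Big\}.
$$

*Proof.* Put $F_0=(I-E_1E_1^*)F$. The wave with first block $w$ is the unique solution of $(I-\bar zF_0)x=E_1w$. So the contraction $F_0$ has no eigenvalue on the unit circle, and $\Phi=\sum_{t\ge0}\bar z^tF_0^tE_1$. Since $E_1E_1^*=I-F_0F_0^*$, Parseval's identity gives a telescoping sum, and $\int\Phi\Phi^*=I$.

Next, $(zI-F)\Phi=E_1(zI-\Theta_1)$. Multiplying by $f^*$ gives the first bound. It implies the second when $|z-\lambda|\ge g/2$.

If $|z-\lambda|<g/2$, all other eigenvalues are at distance at least $g/2$ from $z$. Hence $\|(I-ff^*)\Phi\|\le4/g$. From $E_1^*\Phi=I$ we get $d_f\|f^*\Phi\|\le1+4/g\le6/g$. ∎

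## B System Theoretic Bounds for Randomly Mixed Systems

### B.1 Proof of Lemma 1

Expanding the Poisson kernel gives

$$
X_\mu=\operatorname{Re}\,e_1^*(I+rD)(I-rD)^{-1}e_1=\sum_{k\in\mathbb Z}r^{|k|}e_1^*D^ke_1.
$$

Thus $\mathbb EX_\mu=1$ and $\Lambda^{-1}\le X_\mu\le\Lambda$, where $\Lambda=4/\mu^2$. The terms of the series are uncorrelated, since multiplying $D$ by a phase preserves its law.

By conjugation invariance, $\mathbb E|e_1^*D^ke_1|^2=(q+\mathbb E|\operatorname{tr}D^k|^2)/(q(q+1))$. For $k\ge1$ we have $\mathbb E|\operatorname{tr}D^k|^2=\min(k,q)$ (Diaconis and Evans, 2001). Hence

$$
\operatorname{Var}X_\mu=2\sum_{k\ge1}r^{2k}\frac{q+\min(k,q)}{q(q+1)}\in\Big[\frac{2r^2}{\mu^2q},\frac{4r^2}{\mu^2q}\Big].
$$

On $[\Lambda^{-1},\Lambda]$, the function $x\log x-x+1$ lies between $(x-1)^2/(2\Lambda)$ and $(x-1)^2$. Therefore

$$
\operatorname{Var}X_\mu/(2\Lambda)\le\gamma_q(\mu)\le\operatorname{Var}X_\mu, \tag{B.1}
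$$

which gives the stated bounds.

For $q=1$, apply the Poisson formula to the harmonic function $\log|1-rz|$. It yields $\gamma_1(\mu)=\log\mu^2-2\log(1-r^2)=2\log(1/\mu)$.

Finally, an $L$-Lipschitz function of $D$ in Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-cqt^2/L^2}$, for an absolute $c>0$ (Meckes and Meckes, 2013). So $\mathbb E|X_\mu-1|^3=O(q^{-3/2})$ for fixed $\mu$. Taylor expansion gives $\gamma_q(\mu)=\frac12\operatorname{Var}X_\mu+O(q^{-3/2})$, and $q\operatorname{Var}X_\mu\to2r^2/\mu^2$. ∎

### B.2 Moments of Waves

**Lemma B.1.** Let $s=\epsilon/\Lambda^2$. For $|z|=1$, every row $\phi$ of $D_l\Phi_l(z)$ satisfies

$$
\mathbb E\|\phi\|^{2(1+s)}\le e^{s\gamma_+(l-1)},\qquad \mathbb E\|\phi\|^{2(1-s)}\le e^{-s\gamma_-(l-1)}.
$$

*Proof.* **Step a) Equal singular values.** Let $\psi(t)=\mathbb EX_\mu^{1+t}$, so that $\psi(0)=1$ and $\psi'(0)=\gamma_q(\mu)$. For $|t|\le1$, the inequality $x\log^2x\le(x-1)^2$ and (B.1) give

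$$
\psi''(t)\le\Lambda\operatorname{Var}X_\mu\le2\Lambda^2\gamma_q(\mu).
$$

So $\psi(t)\le\exp(\gamma_q(\mu)(t+\Lambda^2t^2))$. The same holds for $X_\nu$ and $\gamma_q(\nu)$, since $4/\nu^2\le\Lambda$. Hence

$$
\mathbb EX_\mu^{1+s}\le e^{s\gamma_+},\qquad \mathbb EX_\nu^{1-s}\le e^{-s\gamma_-}. \tag{B.2}
$$

**Step b) General singular values.** Fix a unit vector $y$ and a matrix $Y$ with singular values in $[\sqrt{1-\nu^2},\sqrt{1-\mu^2}]$. Put

$$
X=\operatorname{Re}\,y^*(I+DY)(I-DY)^{-1}y>0.
$$

We claim that $\mathbb E\varphi(X_\nu)\le\mathbb E\varphi(X)\le\mathbb E\varphi(X_\mu)$ for every convex $\varphi$ on $(0,\infty)$.

Write $Y=V_1\operatorname{diag}(\zeta)V_2$ with $V_1,V_2$ unitary, and let each $\zeta_i$ vary in the open unit disc. Then $X$ is harmonic in $\zeta_i$, so $\mathbb E\varphi(X)$ is subharmonic in $\zeta_i$. By Haar invariance it depends only on $|\zeta_i|$. It is therefore nondecreasing in $|\zeta_i|$. When all $\zeta_i$ equal $\sqrt{1-\mu^2}$, the variable $X$ has the law of $X_\mu$, and likewise for $\nu$. This proves the claim. Taking $\varphi(x)=x^{1+s}$ and $\varphi(x)=-x^{1-s}$ shows that $X$ satisfies both bounds in (B.2).

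**Step c) The product.** For row $i$, put $y_l^*=e_i^*D_l$ and $y_{j-1}^*=y_j^*T_{j-1}$, so that $\phi=y_1^*$. By (A.2), both $\tilde y=D_jy_j$ and $Y=\bar zW_{j-1}^{22}\Theta_jD_j^*$ depend only on $D_{j+1},\dots,D_\kappa$. Unitarity of $W_{j-1}$ gives

$$
T_{j-1}T_{j-1}^*=(I-YD_j)^{-1}(I-YY^*)(I-YD_j)^{-*}.
$$

This is the Hermitian part of $(I+YD_j)(I-YD_j)^{-1}$. Consequently,

$$
\|y_{j-1}\|^2=\operatorname{Re}\,\tilde y^*(I+D_jY)(I-D_jY)^{-1}\tilde y.
$$

Given $D_{j+1},\dots,D_\kappa$, the norm $\|y_j\|$ is fixed, and $\|y_{j-1}\|^2/\|y_j\|^2$ is a variable of the type in Step b). Integrating over $D_2,D_3,\dots,D_l$ in this order proves the lemma. ∎

### B.3 Proof of Theorem 1

We show that each part adds at most $\delta/3$ to the failure probability.

**Part 1.** We follow Combes et al. (2009). For an open arc $\mathcal I$ of normalized length $|\mathcal I|$, let $N_{\mathcal I}(F)$ count the eigenvalues of $F$ in $\mathcal I$. Let $F_\omega$ be $F$ with column $j$ multiplied by a phase $\omega$. It has the same law as $F$.

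For $k\ge1$, the entry $e_j^*F_\omega^ke_j$ is a polynomial in $\omega$ without constant term. So the spectral measure of $F_\omega$ at $e_j$, averaged over $\omega$, is uniform. In particular, $\mathbb EN_{\mathcal I}=m|\mathcal I|$.

Also $N_{\mathcal I}(F_\omega)\le N_{\mathcal I}(F)+1$. Indeed, write $\mathcal I=\{z:\operatorname{Re}\bar z_0z>c\}$. The Hermitian parts of $\bar z_0F_\omega$ and $\bar z_0F$ differ by a matrix with at most one positive eigenvalue. It follows that

$$
\mathbb E\,N_{\mathcal I}(N_{\mathcal I}-1)=\sum_{j=1}^m\mathbb E\int e_j^*1_{\mathcal I}(F_\omega)e_j\,\big(N_{\mathcal I}(F_\omega)-1\big)\,d\omega\le(m|\mathcal I|)^2.
$$

Let $t\le1$. There are at most $5/t$ arcs of length $t/2$ such that any two points at distance less than $t$ lie in one of them. So two eigenvalues of $F$ are this close with probability at most $m^2t$.

Since $\omega F$ has the law of $F$, the expected number of pairs of its eigenvalues with $|\lambda-\bar\lambda'|<t$ is at most $m^2t/2$. Here we include $\lambda'=\lambda$. Altogether $\mathbb P(g<t)\le n^2t$. Take $t=g_0:=\delta/(3n^2)$.

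**Part 2.** Let $f$ have weight $d$, and put $\psi(z)=\|f^*\Phi(z)\|^2$. Write $z=\lambda e^{2\pi it}$ with $|t|\le1/2$. By Lemma A.2, $\int\psi=1$ and $\psi\le d^2/(4t^2)$. So the set $|t|\le d^2$ carries at least half of the integral. Hölder's inequality gives

$$
\tfrac12(4d^2)^{-s}\le\int\psi^{1+s}\le\int\|\Phi\|_F^{2(1+s)}.
$$

By Lemma B.1, the last integral has mean at most $m^{1+s}e^{s\gamma_+\kappa}$. Markov's inequality proves Part 2.

**Part 3.** Put $\ell=4k$. If $\ell>\kappa$, the claimed bound exceeds one for large $C$, because $\gamma_-\le4/\mu^2$. So assume $\ell\le\kappa$. Let $\Pi$ project onto the last $\ell$ levels, and define

$$
\tau=(\delta/12)^{1/s}e^{\gamma_-(\kappa-\ell)},\qquad \theta^2=\frac{36m}{g_0^2\tau}.
$$

Lemma B.1 gives $\mathbb E\int\|\Pi\Phi\|_F^{2(1-s)}\le q\ell e^{-s\gamma_-(\kappa-\ell)}$. So, with probability at least $1-\delta/3$,

$$
\int\min\{\|\Pi\Phi\|_F^2,\tau\}\le\tau^s\int\|\Pi\Phi\|_F^{2(1-s)}\le q\ell/4.
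$$

Let $\Pi_\theta$ project onto the span of the eigenvectors of $F$ with weight at most $\theta$. If $g\ge g_0$, Lemma A.2 gives $\|(I-\Pi_\theta)\Phi\|_F^2\le\tau$ for every $z$. Hence

$$
\|\Pi\Phi\|_F\le\min\{\|\Pi\Phi\|_F,\sqrt\tau\}+\|\Pi_\theta\Phi\|_F.
$$

Take $L^2$ norms over the circle and use $\int\Phi\Phi^*=I$. We obtain $\sqrt{q\ell}\le\frac12\sqrt{q\ell}+\sqrt{\operatorname{rank}\Pi_\theta}$, so $\operatorname{rank}\Pi_\theta\ge k$. Finally, $\theta^2\le C^k(n/\delta)^Ce^{-\gamma_-\kappa}$. ∎

## C Lower Bounds for Stabilization

Write $\mathcal E=N\sigma_u^2\ge N$. Consider two systems of the form (3) that differ by $(\Delta_A,\Delta_B)$. By the chain rule, the KL divergence between the laws of their data is $\frac12\sum_{t<N}\mathbb E\|\Delta_Ax_t+\Delta_Bu_t\|^2$. Since $A$ is orthogonal, $(\mathbb E\|x_t\|^2)^{1/2}\le t(\sigma_u+\sqrt n)$. Pinsker's inequality then bounds the total variation distance:

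$$
\mathrm{TV}\le2\sqrt n\,\mathcal E^{3/2}\|\Delta_A\|+\mathcal E^{1/2}\|\Delta_B\|. \tag{C.1}
$$

**Proposition C.1.** Fix $F$, and draw $U$ and $G$ as in Definition 2. Suppose that $g>0$ and that $k$ conjugate pairs of modes have weight at most $\theta$. If

$$
\theta\,\mathcal E^5\le(g\delta/n)^C, \tag{C.2}
$$

then every learner satisfying Assumption 1 has success probability at most $5\delta+(2/3)^k$.

*Proof.* Write $\bar A=\mathcal R(F)$, and let $v_1,\dots,v_k$ represent the weak pairs. We write $x\lesssim y$ if $x\le(n/(g\delta))^{C'}y$ for some $C'$ that depends only on $\mu$. The constant in (C.2) is chosen last.

**Step a) An undetectable move.** Given $(U,G)$, draw three objects independently of each other and of the data.

- Let $\eta_1=\delta/(n^2\mathcal E^{3/2})$, and let $\xi$ be uniform on $[-1,1]^n$. Let $V$ be the plane rotation that takes $e_1$ to the direction of $e_1+\eta_1\xi$. Then $\|V-I\|\le2\sqrt n\,\eta_1$.
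- Let $Z=\sum_l\zeta_lv_lv_l^*$. Here $\zeta_1,\dots,\zeta_k$ are independent uniform phases, conjugate modes receive conjugate phases, and all other $\zeta_l$ equal one. Then $Z$ is real orthogonal and commutes with $\bar A$, and $\|ZE-E\|\le2n\theta$.
- Divide the range of each entry of $G$ into $\lceil2\mathcal E^{1/2}/\delta\rceil$ intervals of equal length $\eta_2$. Obtain $\tilde G$ by redrawing each entry uniformly in its interval. Then $\|\tilde G-G\|\le\delta/(2\mathcal E^{1/2})$ and $1/\eta_2\lesssim\mathcal E^{1/2}$.

Let $\tilde S$ be the system with parameters $(UVZ,\tilde G)$. It has the same law as $S$. The two systems satisfy

$$
\|\Delta_A\|\le2\|V-I\|,\qquad \|\Delta_B\|\le\|V-I\|+2n\theta+\|\tilde G-G\|.
$$

By (C.1) and (C.2), their data laws are within $3\delta$ in total variation. So the success probability is at most $3\delta$ plus the probability that a gain learned on $S$ stabilizes $\tilde S$.

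Condition on $U$, $G$ and this gain $\hat K$. Put $K=\hat KUV$, so that $\|K\|=\|\hat K\|$. The closed loop of $\tilde S$ is similar to

$$
A_{\rm cl}=\bar A+ZE\tilde GK.
$$

We distinguish two cases, using the threshold $\bar K=16n^{5/2}/(\delta^2\eta_1\eta_2)\lesssim\mathcal E^2$.

**Step b) Large gains.** Suppose $\|\hat K\|>\bar K$. A top right singular vector $y$ of $\hat KU$ has an entry of size at least $n^{-1/2}$. Hence $|y'(e_1+\eta_1\xi)|\ge\delta\eta_1/\sqrt n$ with probability at least $1-\delta$. On this event, (C.2) gives

$$
\|KZE\|\ge\|\hat K\|\Big(\frac{\delta\eta_1}{2\sqrt n}-2n\theta\Big)\ge\frac{\bar K\delta\eta_1}{4\sqrt n}=\frac{4n^2}{\delta\eta_2}.
$$

So some entry of $KZE$ has size at least $4n/(\delta\eta_2)$. Stability implies $|\operatorname{tr}A_{\rm cl}|\le n$, and hence $|\operatorname{tr}(\tilde GKZE)|\le2n$. Integrating over the corresponding entry of $\tilde G$ shows that this has probability at most $\delta$. In total, $A_{\rm cl}$ is stable with probability at most $2\delta$.

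**Step c) The first-order term is not degenerate.** Suppose now that $\|\hat K\|\le\bar K$, and condition on $V$. Put $b_l=v_l^*E$ and $c_l=Kv_l$. If $b_j=0$ or $c_j=0$ for some $j\le k$, then $\lambda_j$ is an eigenvalue of $A_{\rm cl}$ and we are done. Otherwise, fix $j\le k$ and define

$$
L(z,\zeta)=\sum_{l\ne j}\frac{\zeta_lc_lb_l}{z-\lambda_l},\qquad t(z,\zeta)=b_j\big(\tilde G^{-1}-L(z,\zeta)\big)^{-1}c_j.
$$

Wherever these are defined, the matrix determinant lemma gives

$$
\det(zI-A_{\rm cl})=\big[z-\lambda_j-\zeta_jt(z,\zeta)\big]\,\det\big(I-L(z,\zeta)\tilde G\big)\prod_{l\ne j}(z-\lambda_l). \tag{C.3}
$$

Let $L_0$ be the value of $L$ at $z=\lambda_j$ with all phases equal to one. Put $M=(\tilde G^{-1}-L_0)^{-1}$ and $t_j=b_jMc_j$. None of these depends on $\zeta$. Consider the following polynomials in the entries of $\tilde G$:

$$
f_1=\det(I-L_0\tilde G),\qquad f_2=f_1-\det\big(I-(L_0+c_jb_j)\tilde G\big)=f_1t_j.
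$$

Both are affine in each entry separately. Neither vanishes identically, since $f_1(0)=1$ and $f_2=b_j\tilde Gc_j+O(\|\tilde G\|^2)$ near zero.

For such a polynomial $f$, fix all entries except one, called $x$. Then $|\partial_xf/f|$ is almost surely either zero or $1/|x-x_0|$, for some $x_0\in\mathbb C$ determined by the other entries. It therefore exceeds $J/p$ with probability at most $2p/(J\eta_2)$.

Take $J=2n^4/(\delta\eta_2)\lesssim\mathcal E^{1/2}$. By a union bound, with probability at least $1-\delta$ we have $f_i\ne0$ and $\|\nabla f_i\|_F\le J|f_i|$, for $i=1,2$ and all $j\le k$. We work on this event, which does not depend on $\zeta$. Direct differentiation gives

$$
\frac{\|\nabla f_1\|_F}{|f_1|}=\|(I-L_0\tilde G)^{-1}L_0\|_F,\qquad \|\nabla t_j\|_F=\|b_jM\tilde G^{-1}\|\,\|\tilde G^{-1}Mc_j\|.
$$

Now use $\|\tilde G\|\le1$, the identity $M=\tilde G+\tilde G(I-L_0\tilde G)^{-1}L_0\tilde G$, and $t_j=f_2/f_1$. We obtain

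$$
\|M\|\le2J,\qquad \|b_jM\|\,\|Mc_j\|\le2J|t_j|,\qquad 0<|t_j|\le2J\theta\bar K. \tag{C.4}
$$

**Step d) Locating the eigenvalue.** Consider the disc $|z-\lambda_j|\le2|t_j|$. By (C.2) and (C.4), its radius is at most $g/2$. Also $|\zeta_l-1|\,\|b_l\|\le2\theta$ for all $l$. So on this disc, and for every $\zeta$, the matrix $\Xi=L(z,\zeta)-L_0$ satisfies

$$
J\|\Xi\|\le Jn\bar K\Big(\frac{4\theta}g+\frac{4|t_j|}{g^2}\Big)\lesssim\theta\,\mathcal E^5.
$$

By (C.2) we may assume $J\|\Xi\|\le1/16$. Then $t(z,\zeta)$ is analytic on the disc, and (C.4) gives

$$
|t(z,\zeta)-t_j|=|b_jM\,\Xi(I-M\Xi)^{-1}Mc_j|\le4J\|\Xi\|\,|t_j|\le|t_j|/4.
$$

By Rouché's theorem, the first factor of (C.3) has a zero $z$ in the disc. This eigenvalue satisfies $|z-\lambda_j-\zeta_jt_j|\le|t_j|/4$. Hence

$$
|z|\ge\operatorname{Re}(\bar\lambda_jz)\ge1+\operatorname{Re}(\bar\lambda_j\zeta_jt_j)-|t_j|/4.
$$

Stability therefore requires $\operatorname{Re}(\bar\lambda_j\zeta_jt_j)<|t_j|/4$ for every $j\le k$. Given $V$ and $\tilde G$, these events are independent, and each has probability less than $2/3$. In this case $A_{\rm cl}$ is stable with probability at most $\delta+(2/3)^k$. Combining this with Steps a) and b) completes the proof. ∎

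### C.1 Proof of Theorem 2

Let $k$ be the least integer with $(2/3)^k\le\delta$. If $k>m$, then $e^{\gamma_-\kappa}\le e^{4k/\mu^2}$ is polynomial in $1/\delta$. The hypothesis then contradicts $N\sigma_u^2\ge1$ for large $C$.

Otherwise, condition on $F$ and on the event of Theorem 1. The factor $C^k$ is polynomial in $1/\delta$, so we may take $\theta=(n/\delta)^Ce^{-\gamma_-\kappa/2}$. The hypothesis of Theorem 2, with a large enough constant, implies (C.2). By Proposition C.1, the total success probability is at most $7\delta$. Replacing $\delta$ by $\delta/7$ finishes the proof. ∎

### C.2 Proof of Proposition 1

We use the two-point sign argument of Tsiamis et al. (2022). Each $H_j$ fixes the vector $(1,\chi,\dots,\chi^{\kappa-1})'$. So $\bar A=\mathcal R(H\otimes I_q)$ fixes a real unit vector $v$ with $\|E'v\|\le\chi^{1-\kappa}$.

Let $Z=I-2vv'$ and fix any admissible $G$. The systems $(\bar A,EG)$ and $(\bar A,ZEG)$ are both of the form (3). For every $K$,

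$$
I-\bar A-ZEGK=Z(I-\bar A-EGK).
$$

A stable real matrix $A_{\rm cl}$ has $\det(I-A_{\rm cl})>0$. Since $\det Z=-1$, no gain stabilizes both systems. Success with probability $2/3$ on both forces $\mathrm{TV}\ge1/3$, whereas (C.1) gives $\mathrm{TV}\le2\mathcal E^{1/2}\chi^{1-\kappa}$. ∎

## D Upper Bounds for Stabilization

### D.1 Identification

We use the following case of Theorem 2.4 of Simchowitz et al. (2018). Let $A$ be orthogonal, let $\|B\|\le1$, and let the inputs $u_t\sim\mathcal N(0,I/p)$ be independent. There is an absolute constant $c_0$ such that, for $\eta\le1$, the least squares estimate satisfies

$$
\mathbb P\big(\|[\hat A-A\;\;\hat B-B]\|>\eta\big)\le\delta\qquad\text{if}\quad N\ge c_0n^2\eta^{-2}\log(nN/\delta). \tag{D.1}
$$

Their small-ball condition holds with block length one. Indeed, for $t\ge1$ the regressor $(x_t,u_t)$ is conditionally Gaussian with covariance at least $I/p$. Markov's inequality supplies the required upper bound $\mathrm{poly}(n,N,1/\delta)I$ on the Gram matrix.

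### D.2 Proof of Theorem 3

Let $g_0=\delta/(3n^2)$ and $\beta_0^2=\mu^2(\delta/n)^Ce^{-\gamma_+\kappa}$. By Theorem 1, with probability at least $1-\delta$ we have $g\ge g_0$ and $\|B'v\|\ge\beta_0$ for every unit eigenvector $v$ of $A$.

Apply (D.1) with $\eta=\beta_0/6$. The sample size in Theorem 3 suffices, since $\gamma_+\kappa\le Cn$ lets us absorb the logarithm. Then $\|\hat B'\hat A-B'A\|\le\beta_0/2$. The learner returns

$$
\hat K=-\alpha\hat B'\hat A,\qquad \alpha=g_0\beta_0^2/10.
$$

Put $\Xi=B\hat K$, so that $\|\Xi\|\le3\alpha/2\le g_0/4$. Let $z$ be an eigenvalue of $A+\Xi$. Since $A$ is normal, it has an eigenpair $(\lambda,v)$ with $|z-\lambda|\le\|\Xi\|$. The compression of $zI-A-\Xi$ to $v^\perp$ has least singular value at least $g_0/2$. Its Schur complement vanishes, so

$$
|z-\lambda-v^*\Xi v|\le2\|\Xi\|^2/g_0\le0.45\,\alpha\beta_0^2.
$$

Moreover, $v^*\Xi v=-\alpha(\lambda\|B'v\|^2+e)$ with $|e|\le\|B'v\|^2/2$. Hence $|\lambda+v^*\Xi v|\le1-\alpha\beta_0^2/2$, and so $|z|<1$. The failure probability is at most $2\delta$, and we rescale $\delta$. ∎

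## E Regret Lower Bounds

### E.1 Proof of Lemma 2

**Step a) The gain.** Take traces in (2). Since $A$ is orthogonal, $\operatorname{tr}(K_\star'\Psi K_\star)=n$. As $\Psi\succeq I$, this gives $\|K_\star\|^2\le n$.

**Step b) Upper bound on $P$.** Let $\Gamma_t=\sum_{j=1}^tA^{-j}BB'A^j$. Work in an orthonormal eigenbasis $(v_l)$ of $A$, and put $\Omega=\operatorname{diag}(\|B'v_l\|)$. Summing geometric series gives $\Gamma_t=\Omega(tI+O_t)\Omega$ with $\|O_t\|\le2n/g$.

Let $T=\lceil8n/(g\beta)\rceil$. Start the noiseless system at a unit vector $x_0$, and apply $u_{j-1}=-B'A^j\Gamma_T^{-1}x_0$ for $j\le T$. Then $x_t=A^t(I-\Gamma_t\Gamma_T^{-1})x_0$, so $x_T=0$. The input energy is $x_0'\Gamma_T^{-1}x_0\le2/(T\beta^2)\le T$. Also,

$$
\Big\|\Gamma_t\Gamma_T^{-1}-\frac tTI\Big\|=\Big\|\Omega\Big(O_t-\frac tTO_T\Big)(TI+O_T)^{-1}\Omega^{-1}\Big\|\le\frac{8n}{gT\beta}\le1.
$$

So $\|x_t\|\le2$ for $t\le T$. By optimality, $x_0'Px_0\le5T\le45n/(g\beta)$.

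**Step c) Lower bound on $P$.** Let $v$ be a unit eigenvector with $\|B'v\|=\beta$. Run the noiseless optimal closed loop from any $x_0\in\mathbb C^n$, and put $\xi_t=v^*x_t$. Then $|\xi_{t+1}|\ge|\xi_t|-\beta\|u_t\|$, and

$$
|\xi_t|^2-|\xi_{t+1}|^2\le2\beta|\xi_t|\,\|u_t\|\le\beta(\|x_t\|^2+\|u_t\|^2).
$$

Summing over $t$ gives

$$
x_0^*Px_0\ge|v^*x_0|^2/\beta. \tag{E.1}
$$

In particular, $\|P\|\ge1/\beta$.

**Step d) The trace.** We have $\operatorname{tr}(P(\Sigma-I)P)=\sum_{t\ge1}\|P(A+BK_\star)^t\|_F^2$. Take $x_0=v$ in Step c), and let $t_0=\lfloor1/(4\beta^2\|P\|)\rfloor$. The total cost of this trajectory is at most $\|P\|$. So for $t\le t_0$,

$$
|\xi_t|\ge1-\beta\sqrt{t\|P\|}\ge1/2.
$$

By (E.1), $x_t^*Px_t\ge1/(4\beta)$ for these $t$. If $t_0\ge1$, the Cauchy–Schwarz inequality gives

$$
\operatorname{tr}\big(P(\Sigma-I)P\big)\ge\sum_{t\ge1}\|Px_t\|^2\ge\frac{\big(\sum_{t\ge1}x_t^*Px_t\big)^2}{\sum_{t\ge1}\|x_t\|^2}\ge\frac{t_0^2}{16\beta^2\|P\|}\ge\frac1{1024\,\beta^6\|P\|^3}.
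$$

Step b) then yields the claim.

If $t_0=0$, Step b) gives $\beta>g/(180n)$, so the claimed bound is less than one. The trace is at least one, because $P\succeq I$ and $A+BK_\star$ is an isometry on $\ker K_\star\ne\{0\}$. ∎

### E.2 Proof of Theorem 4

We use the bound of Ziemann and Sandberg (2022), in the form derived in Appendix E of Tsiamis et al. (2022).

**Theorem E.1.** Let $(A,B)$ be controllable, with identity noise covariance and identity penalties. For nonzero $\Delta\in\mathbb R^{n\times p}$, let $S_\vartheta=(A-\vartheta\Delta K_\star,\,B+\vartheta\Delta)$. For every policy $\pi$ and every $a\in(0,1/4)$,

$$
\liminf_{T\to\infty}\ \sup_{|\vartheta|<T^{-a}}\frac{\mathbb E_{S_\vartheta,\pi}R_T(S_\vartheta)}{\sqrt T}\ge\left(\frac{\operatorname{tr}\big(\Psi^{-1}\Delta'P(\Sigma-I)P\Delta\big)}{8n\,(\|\Delta K_\star\|^2+\|\Delta\|^2)\,\|\Psi^{-1}\|}\right)^{1/2}.
$$

Let $y$ and $w$ be top unit eigenvectors of $P(\Sigma-I)P$ and $\Psi^{-1}$, respectively. Take $\Delta=yw'/\sqrt{n+1}$. By Lemma 2, $\|\Delta K_\star\|^2+\|\Delta\|^2\le1$. So the systems $S_\vartheta$ lie in the neighborhood that defines $\mathsf r(S)$, and

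$$
\mathsf r(S)^2\ge\frac{\|P(\Sigma-I)P\|}{8n(n+1)}\ge\frac1{8n^2(n+1)}\Big(\frac g{500n\beta}\Big)^3.
$$

Since $\beta\le d$, Theorem 1 with $k=1$ completes the proof. ∎
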